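# The random Tukey depth characterizes atomless distributions with bounded support and distributions carried by sets of zero length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuesta-Albertos and Nieto-Reyes showed that the random Tukey depth, based on finitely many directions with absolutely continuous laws, almost surely distinguishes a discrete distribution from any other given one. They conjectured the same for continuous distributions. We prove this for all atomless distributions with bounded support and, more generally, for atomless distributions which satisfy Carleman's condition and a regularity condition on their extreme quantiles. We also replace "discrete" by "carried by a set of zero length". The regularity condition cannot be omitted. In every dimension $p\ge2$ and for every $b>0$, there are two densities with $E\exp(|X|^b)<\infty$ whose random Tukey depths coincide with probability tending to one as the number of independent uniform directions grows.

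Key words and phrases: random Tukey depth, characterization, continuous distributions, Hausdorff measure, Carleman's condition, Radon transform.

A.M.S. 2020 subject classification: 62H05, 44A12.

## 1 Introduction

A depth measures how central each point of $\mathbb R^p$ is with respect to a probability distribution $P$. Procedures which compare distributions through their depths, such as the tests in [8], can only detect those differences which the depth records. It is therefore important to know when a depth determines $P$.

On the real line, the usual depth of $t$ is the smaller of $P(-\infty,t]$ and $P[t,\infty)$. Let now $p\ge2$ and, for $v$ in the unit sphere $\mathbb S^{p-1}$, let $P_v$ be the image of $P$ under $\Pi_v(x)=\langle x,v\rangle$. Every nonempty set $V\subset\mathbb S^{p-1}$ gives a depth

$$D_V(x,P):=\inf_{v\in V\cup(-V)}P_v[\langle x,v\rangle,\infty).$$

The whole sphere gives the *Tukey depth* [17]. A finite set $V=\{v_1,\dots,v_k\}$ of random directions, each with an absolutely continuous law, gives the *random Tukey depth* [5], which is much cheaper to compute. We study the latter through the following notion.

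**Definition 1.1** *Two distributions $P$ and $Q$ are* separated *if there is a set $\Gamma\subset\mathbb S^{p-1}$ of surface measure zero such that $D_V(\cdot,P)\ne D_V(\cdot,Q)$ for every finite nonempty $V\subset\mathbb S^{p-1}\setminus\Gamma$. The random Tukey depth* characterizes *$P$ if $P$ is separated from every Borel distribution $Q\neq P$.*

If $P$ is characterized and $Q$ is any distribution, their random Tukey depths coincide with probability one when $P=Q$, and with probability zero otherwise. This holds for every $k$ and for any dependence among the directions.

Cuesta-Albertos and Nieto-Reyes [6, Theorem 2.3] obtained this conclusion for discrete $P$, and conjectured that the characterization extends to continuous distributions. For $k=1$, the sharp Cramér–Wold theorem of [4] gives it whenever $P$ satisfies *Carleman's condition*:

$$m_n(P):=\int|x|^n\,dP<\infty\ \text{ for all } n,\qquad \sum_n m_n(P)^{-1/n}=\infty .$$

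That argument does not extend to general $k$, because a minimum of one-dimensional depths may conceal part of every marginal. We know of no earlier result for arbitrary $k$ beyond the discrete case.

The Tukey depth itself determines finitely supported distributions [11, 16] and distributions with smooth depth contours or, more generally, with all their floating bodies [10, 14]. Nagy [13] gave distinct heavy-tailed distributions with the same Tukey depth. See [12] for an overview.

Here we prove three results on the random Tukey depth, in every dimension $p\geq 2$.

Theorem 2.3 shows that two distributions which are not separated agree on every Borel set of *zero length*, that is, of zero one-dimensional Hausdorff measure. Hence every distribution carried by such a set is characterized. This covers the discrete distributions, those carried by sets of Hausdorff dimension less than one, and their countable mixtures, with no moment assumption. Dimension one is the exact threshold (Example 2.7).

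Theorem 2.6 proves the conjecture of [6], for the random depth, for every atomless distribution with bounded support. No density, smoothness, symmetry or convexity is assumed. The theorem also covers the atomless distributions which satisfy Carleman's condition and have regular tails (Definition 2.5), among them all finite mixtures of nondegenerate Gaussian laws.

Theorem 2.9 shows that tail regularity cannot be omitted, even if $\int\exp(|x|^b)\,dP<\infty$ for a prescribed large $b$. The two distributions constructed there are almost surely distinguished by one random direction, by [4]. With many independent uniform directions, their depths coincide with probability close to one.

All our results concern finite sets $V$. The paper [6] also states its characterization for denumerable $V$ and for the Tukey depth. Those cases rely on the inequality $\liminf_{y\to x}D_V(y,P)\ge D_V(x,P)-P\{x\}$ of [6, Lemma 2.2], which can fail for infinite $V$. For instance, let $P$ be uniform on two points of the plane, and let $V$ be a dense set of directions not orthogonal to the segment joining them. Then $D_V$ equals $1/2$ at the midpoint and vanishes off the segment. We do not use that lemma, and we claim no characterization for the Tukey depth.

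We do not know whether atoms can be allowed in Theorem 2.6, even when the support is bounded.

## 2 Main Results

We first fix the notation. The expression "almost every direction" refers to the surface measure on $\mathbb S^{p-1}$. The set $V$ is always finite and nonempty, and $W:=V\cup(-V)$. Given distributions $P$ and $Q$, we write $\mu:=P-Q$ and $\mu_v:=P_v-Q_v$. The total variation measure of $\mu$ is $|\mu|$, and $\|\cdot\|$ is the total variation norm. Let

$$H_{x,v}:=\{y:\langle y-x,v\rangle=0\},\qquad q^P_v(\alpha):=\max\{t:P_v[t,\infty)\ge\alpha\},\quad 0<\alpha<1 .$$

Thus $P_v[t,\infty)\ge\alpha$ if and only if $t\le q_v^P(\alpha)$, and

$$\{x:D_V(x,P)\ge\alpha\}=\bigcap_{v\in W}\{x:\langle x,v\rangle\le q^P_v(\alpha)\}.\tag{1}$$

Suppose that $P$ and $Q$ are not separated. Given any property which holds for almost every direction, we can choose $V$ so that all the elements of $W$ have this property and

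$$D_V(\cdot,P)=D_V(\cdot,Q)=:D.\tag{2}$$

We can also require $V$ to span $\mathbb R^p$. Indeed, (2) is preserved under finite unions of sets $V$, and a proper subspace meets the sphere in a null set.

We will use an elementary fact about polyhedra with nonempty interior. Near a point $y$ in the relative interior of a facet with outer unit normal $w$, such a polyhedron coincides with a halfspace. Hence, if the polyhedron is described near $y$ by finitely many linear inequalities with distinct unit normals, exactly one of them is an equality at $y$, and its normal is $w$.

We begin with two consequences of (2).

**Lemma 2.1** *Assume (2). Let $c\in[0,1)$, and let $r$ be a positive function such that $q_v^P(\alpha)/r(\alpha)\to s_v\in(-\infty,\infty]$ as $\alpha\downarrow c$, for each $v\in W$. Suppose that*
$$\Lambda:=\bigcap_{v\in W}\{x:\langle x,v\rangle\le s_v\}$$
*has nonempty interior, and let $w$ be the outer unit normal of one of its facets. Then there is $\eta>0$ such that $P_w[t,\infty)=Q_w[t,\infty)$ whenever both numbers lie in $[c,c+\eta)$.*

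PROOF.- Take $y$ in the relative interior of the facet. Then $w\in W$, $\langle y,w\rangle=s_w$, and $\langle y,v\rangle<s_v$ for the other $v\in W$. For $\alpha$ in some interval $(c,c+\eta)$, the point
$$r(\alpha)y+\big(q^P_w(\alpha)-r(\alpha)s_w\big)w$$
satisfies the inequality with normal $w$ in (1) with equality, and the others strictly. So it lies in the relative interior of a facet of $\{D\ge\alpha\}$ with normal $w$.

This polyhedron is also given by (1) with $Q$ in place of $P$. Therefore $q_w^P(\alpha)=q_w^Q(\alpha)$ for $\alpha\in(c,c+\eta)$. If the two numbers in the statement were different, any $\alpha$ strictly between them would contradict this equality. •

The first part of the next lemma is related to [12, Lemma 2].

**Lemma 2.2** *Assume (2), and suppose that $|\mu|(H_{x,v})=0$ for all $x\in\mathbb R^p$ and $v\in V$. Then:*

*(i) $|\mu|\{D=c\}=0$ for every $c$;*

*(ii) for every $x$ in the support of $|\mu|$, there is $v\in W$ with $\mu_v[\langle x,v\rangle,\infty)=0$.*

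PROOF.- The set $\{t:P_v[t,\infty)=c\}$ is an interval whose interior is $P_v$-null. Hence $\{D=c\}$ is covered by a $P$-null set and finitely many hyperplanes orthogonal to elements of $V$. Since $\mu^+\le P$, we get $\mu^+\{D=c\}=0$. The same argument with $Q$ gives $\mu^-\{D=c\}=0$, and (i) follows.

Now let $x$ be a point for which no $v$ as in (ii) exists. The functions $y\mapsto\mu_v[\langle y,v\rangle,\infty)$, $v\in W$, are continuous, so they have constant nonzero signs on an open ball $B$ around $x$. Split $W$ into $W_+$ and $W_-$ according to these signs. At a point of $B$, a direction which attains the depth for $P$ belongs to $W_-$, and one which attains it for $Q$ belongs to $W_+$. Thus
$$D(y)=\min_{v\in W_-}P_v[\langle y,v\rangle,\infty)=\min_{v\in W_+}Q_v[\langle y,v\rangle,\infty),\qquad y\in B.$$

Let $c=\inf_BD$ and $c<\alpha<1$, so that $B\not\subset\{D\ge\alpha\}$. If $B\cap\{D\ge\alpha\}$ had nonempty interior, $B$ would meet the relative interior of a facet of $\{D\ge\alpha\}$. The normal of this facet would belong to both $W_-$ and $W_+$, which is impossible.

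So $B\cap\{D\ge\alpha\}$ is contained in the bounding hyperplanes of (1), and it is $|\mu|$-null. Letting $\alpha\downarrow c$ and using (i), we obtain $|\mu|(B)=0$. •

We can now prove the first characterization. The idea of reading an atom from a jump of the depth comes from [6]. The use of Fubini's theorem on a set of zero length follows the probabilistic embedding theorem of [1].

**Theorem 2.3** *If $P$ and $Q$ are not separated, then $P(N)=Q(N)$ for every Borel set $N$ of zero length. In particular, the random Tukey depth characterizes every distribution carried by a Borel set of zero length.*

PROOF.- Fix $z\in\mathbb R^p$. By Fubini's theorem, $(P+Q)(H_{z,v}\setminus\{z\})=0$ for almost every $v$. Choose $V$ consisting of such directions and satisfying (2). For $v\in W$,
$$\liminf_{x\to z}P_v[\langle x,v\rangle,\infty)=P_v(\langle z,v\rangle,\infty)=P_v[\langle z,v\rangle,\infty)-P\{z\}.$$
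A lower limit commutes with a finite minimum, so $P\{z\}=D(z)-\liminf_{x\to z}D(x)$. The same formula gives $Q\{z\}$. Hence $\mu$ has no atoms.

By Fubini's theorem again, the set $\{(x,y):\langle x-y,v\rangle=0\}$ is $|\mu|\otimes|\mu|$-null for almost every $v$. For these directions,

$$|\mu|(H_{x,v})=0\quad\text{for every }x.\tag{3}$$

By inner regularity we may assume that $N$ is compact. Let
$$B_v:=\{y: H_{y,v}\text{ meets }N\setminus\{y\}\}.$$
The set $\{(y,v):y\in B_v\}$ is $\sigma$-compact, hence Borel. Fix $y$ and $r>0$. The set $N\cap\{x:|x-y|\ge r\}$ can be covered by balls centered in it whose radii have arbitrarily small sum. The directions $v$ for which $H_{y,v}$ meets one such ball, of radius $\rho$, have measure at most $C\rho/r$. So, for each $y$, we have $y\notin B_v$ for almost every $v$. Therefore, for almost every $v$,

$$|\mu|(B_v)=0.\tag{4}$$

Choose $V$ satisfying (2), with (3) and (4) valid on $W$. For $v\in W$, consider the closed set $T_v:=\{t:\mu_v[t,\infty)=0\}$. By (3), $\mu_v$ has no atoms, so it gives mass zero to every interval with endpoints in $T_v$. If $s<t$ belong to $T_v$, then $[s,t]\setminus T_v$ is a countable disjoint union of such intervals, and hence $\mu_v(T_v\cap[s,t])=0$. It follows that $\mu_v$ vanishes on all Borel subsets of $T_v$.

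Let $A$ be a compact subset of $N\cap\Pi_v^{-1}(T_v)$. Since $\Pi_v^{-1}(\Pi_v(A))\setminus A\subset B_v$, (4) gives
$$\mu(A)=\mu_v(\Pi_v(A))=0.$$
Thus $|\mu|(N\cap\Pi_v^{-1}(T_v))=0$. By Lemma 2.2(ii), the sets $\Pi_v^{-1}(T_v)$, $v\in W$, cover the support of $|\mu|$. We conclude that $|\mu|(N)=0$.

Finally, if $P$ is carried by a Borel set of zero length, then $P$ and $Q$ agree on all its Borel subsets, and so $P=Q$. •

For continuous distributions we need a half-line version of the theorem in [4]. Its proof differentiates with respect to the direction, as in Strichartz's local support theorem for the Radon transform [15]. Related support theorems with restricted sets of directions appear in [2, 7].

**Proposition 2.4** *Suppose that $|\mu|$ satisfies Carleman's condition. Then almost every direction $v$ has the following property: whenever $\mu_v$ vanishes on a half-line $(t,\infty)$, we have $|\mu|\{x:\langle x,v\rangle>t\}=0$.*

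PROOF.- It is enough to consider a fixed rational $t$. The set $E$ of directions for which $\mu_v$ vanishes on $(t,\infty)$ is closed, and almost all its points are density points. Let $v$ be one of them. Choose orthonormal coordinates $x=(y,z)\in\mathbb R^{p-1}\times\mathbb R$ in which $v=(0,1)$.

Take $\psi\in C_c^\infty(t,\infty)$ and a multi-index $\beta$ of order $n$. Let $\varphi$ be the $n$-fold primitive of $\psi$ which vanishes to the left of the support of $\psi$. All the moments of $|\mu|$ are finite, so
$$g(\xi):=\int\varphi(z+\langle\xi,y\rangle)\,d\mu(y,z)$$
is smooth. Moreover, $g(\xi)=0$ if $\xi$ is small and $(\xi,1)/|(\xi,1)|\in E$. So the zero set of $g$ has density one at the origin.

It follows that all the derivatives of $g$ vanish at the origin. Otherwise, the first nonzero homogeneous term of its Taylor expansion would prevent $g$ from vanishing near $0$ in some open cone. In particular,
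$$0=\partial^\beta g(0)=\int y^\beta\psi(z)\,d\mu .$$

Replacing $\psi$ by $z^j\psi$, we see that all the moments of the signed measure $\psi(z)\mu$ vanish. Its positive and negative parts thus have the same moments, and both satisfy Carleman's condition. By Carleman's theorem they have the same one-dimensional marginals, so they coincide. Hence $\psi(z)\mu=0$ for every $\psi\in C_c^\infty(t,\infty)$. •

**Definition 2.5** *A distribution $P$ has* regular tails *if there are a function $r:(0,1)\to(0,\infty)$ and a point $o\in\mathbb R^p$ such that, for almost every $v$, the limit*
$$h(v):=\lim_{\alpha\downarrow0}q_v^P(\alpha)/r(\alpha)$$
*exists and satisfies $\langle o,v\rangle<h(v)<\infty$.*

Every atomless distribution with bounded support has regular tails: take $r=1$, let $o$ be the mean, and note that almost every marginal is nondegenerate. Nondegenerate elliptical distributions with unbounded support also have regular tails, since their marginals differ only by location and scale.

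Another example is a density of the form $\exp\{-(1+o(1))\phi(x)\}$ as $|x|\to\infty$, where $\phi$ is continuous, positive off the origin and positively homogeneous of degree $b\ge1$. In this case
$$-\log P_v[t,\infty)\sim t^b\min\{\phi(x):\langle x,v\rangle\ge1\},$$
so we can take $r(\alpha)=(\log(1/\alpha))^{1/b}$ and $o=0$. Carleman's condition holds as well. This class contains the finite mixtures of nondegenerate Gaussian laws and the products of Laplace laws.

**Theorem 2.6** *Let $P$ be a distribution without atoms, and let $Q\ne P$ be any Borel distribution. Then $P$ and $Q$ are separated in each of the following cases:*

*(a) $P$ satisfies Carleman's condition and has regular tails;*

*(b) $P$ and $Q$ agree outside a bounded set.*

*In particular, the random Tukey depth characterizes every atomless distribution with bounded support.*

PROOF.- Suppose that $P$ and $Q$ are not separated. By Theorem 2.3, $Q$ has no atoms. As in (3), $P_v$ and $Q_v$ then have no atoms for almost every $v$.

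We first reduce (a) to (b). Choose $V$ spanning $\mathbb R^p$ and satisfying (2), with the condition of Definition 2.5 valid on $W$. The polyhedron $\bigcap_{v\in W}\{\langle x,v\rangle\le h(v)\}$ is bounded and has $o$ in its interior. Let $W_1$ be the set of its facet normals. By boundedness, there is $K$ such that
$$|x|\le K\max_{w\in W_1}\langle x,w\rangle\quad\text{for all }x.\tag{5}$$

By Lemma 2.1 with $c=0$, there is $t_0>0$ such that $\mu_w$ vanishes on $(t_0,\infty)$ for every $w\in W_1$. Thus, for $t\ge t_0$,
$$Q\{|x|>Kt\}\le\sum_{w\in W_1}P_w(t,\infty)\le \#W\cdot P\{|x|>t\}.$$
This gives $m_n(Q)\le K^n(t_0^n+\#W\cdot m_n(P))$. Since $m_n(P)^{1/n}\ge m_1(P)>0$, the measure $|\mu|\le P+Q$ satisfies Carleman's condition.

Now repeat the choice of $V$, requiring also the property in Proposition 2.4 on $W$. For the new $W_1$ and $t_0$, the measure $|\mu|$ vanishes on each halfspace $\{\langle x,w\rangle>t_0\}$, $w\in W_1$. By (5), its support is bounded.

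It remains to treat (b). The support $S$ of $|\mu|$ is compact and nonempty. Choose $V$ satisfying (2) such that every $v\in W$ has the property in Proposition 2.4 and gives atomless $P_v$ and $Q_v$. Then $D$ is continuous and $D\le1/2$.

Let $x_0$ minimize $D$ on $S$, and put $c=D(x_0)$ and $s_v=\lim_{\alpha\downarrow c}q^P_v(\alpha)$. By continuity, $P_v[t,\infty)>c$ if and only if $t<s_v$. So $\{D>c\}$ is the interior of
$$\Lambda=\bigcap_{v\in W}\{x:\langle x,v\rangle\le s_v\}.$$
By Lemma 2.2(i), $|\mu|$ is carried by this interior. Hence the interior is nonempty, $S\subset\Lambda$, and $x_0$ lies on a facet of $\Lambda$.

Let $w$ be the outer unit normal of that facet. Then $\langle x_0,w\rangle=s_w$, the measure $\mu_w$ vanishes on $[s_w,\infty)$, and
$$Q_w[s_w,\infty)=P_w[s_w,\infty)=c.$$
Both tail functions are continuous. By Lemma 2.1 with $r=1$, they also agree on an interval to the left of $s_w$. So $\mu_w$ vanishes on $(t,\infty)$ for some $t<\langle x_0,w\rangle$. Proposition 2.4 now gives $x_0\notin S$, a contradiction. •

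We end by examining the assumptions. The first example uses the classical device of a Fourier transform which vanishes on a cone. It shows that Theorem 2.3 fails for sets of $\sigma$-finite length.

**Example 2.7** Let $\nu=\sum_{n\in\mathbb Z}c_n\delta_n$, where the $c_n$ are the Fourier coefficients of a nonzero, real, even, smooth, $2\pi$-periodic function which vanishes on $[-1,1]$. Let $\varphi\ne0$ be a real Schwartz function whose Fourier transform is supported in $[-\varepsilon,\varepsilon]$. Place the measure $\nu\otimes\varphi(y)\,dy$ on the plane of the first two coordinates.

Its total mass is zero, so its positive and negative parts, divided by a common constant, are distinct distributions $P$ and $Q$. They are carried by countably many parallel lines and have all their moments. If $v=(v^1,\dots,v^p)$ and $|v^2|\ge\varepsilon|v^1|$, then $\hat\nu(\lambda v^1)\hat\varphi(\lambda v^2)=0$ for all $\lambda$, so $P_v=Q_v$. For a fixed number of uniform directions, the random depths therefore coincide with probability tending to one as $\varepsilon\to0$.

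The counterexample with light tails requires a technical lemma. It moves a signed measure onto a set with many small gaps, preserving a given number of moments at a small cost in norm. We write $|I|$ for the Lebesgue measure of $I\subset\mathbb R$.

**Lemma 2.8** *Given $c_0,\theta\in(0,1)$, there are $C_0,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $E\subset\mathbb R$ be a closed set such that*
$$|E\cap I|\ge c_0|I|\quad\text{for every bounded interval }I\text{ with }|I|\ge\delta\max\big(1,\sup_{t\in I}|t|\big).\tag{6}$$
*Let $1\le r\le\theta R$ and $d\in\mathbb N$. For every finite signed measure $\nu$ on $[-r,r]$, there is a signed measure $\nu'$ on $E\cap[-R,R]$ with the same moments of orders $0,\dots,d$ and*
$$\|\nu'\|\le\exp\{C_0\,d\,(\delta r/R)^{3/4}\}\,\|\nu\|.$$

PROOF.- Let $Y$ be a polynomial of degree at most $d$ with $|Y|\le1$ on $E\cap[-R,R]$, and put $u=\log^+|Y|$. By the Hahn–Banach and Riesz theorems, it suffices to show that $u\le C_0d(\delta r/R)^{3/4}$ on $[-r,r]$.

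The function $u$ is continuous and subharmonic on $\mathbb C$, and it vanishes on $E\cap[-R,R]$. For real $x$, let $M(x,\rho)$ be its maximum on the disc $|z-x|\le\rho$. The constants below depend only on $c_0$ and $\theta$.

Suppose that $u$ vanishes on a fraction $c_0$ of $[x-\rho/2,x+\rho/2]$. Consider the points with $|z-x|=\rho/2$ and $\operatorname{Im}z\ge\rho/4$. At these points, the harmonic measure of that zero set in the upper half-disc of radius $\rho$ is bounded below. So $u\le(1-c)M(x,\rho)$ there. Poisson's inequality on the circle $|z-x|=\rho/2$ then gives
$$M(x,\rho/4)\le(1-c')M(x,\rho),\qquad c'>0.\tag{7}$$

Next suppose that $[x-\rho,x+\rho]\subset[-R,R]$, and that $|E\cap I|\ge c_0|I|$ for all its subintervals of length at least $\eta\rho$. Iterate (7) around each point of $[x-\rho/2,x+\rho/2]$, starting at radius $\rho/2$. This gives $u\le C\eta^{\beta}M(x,\rho)$ on that interval, for some $\beta>0$. The maximum principle in the two half-discs of radius $\rho/2$ yields
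$$u(z)\le C\big(\eta^\beta+|z-x|/\rho\big)M(x,\rho),\qquad|z-x|\le\rho/2 .$$
We can therefore fix $K$ large, and then $\eta\in(0,1)$ small, so that
$$M(x,\rho/K)\le K^{-3/4}M(x,\rho).\tag{8}$$

Take $\delta_0=\eta/2$ and $|x|\le r$. By (6), inequality (8) applies whenever $2\delta r/\eta\le\rho\le(1-\theta)R$. Iterating over this range, we get
$$u(x)\le C(\delta r/R)^{3/4}M(0,R).$$
If the range is empty, this bound is trivial for a large enough $C$.

Finally, $|E\cap[-R,R]|\ge2c_0R$. The Remez inequality gives $|Y|\le(4/c_0)^d$ on $[-R,R]$. By Bernstein's lemma, the maximum of $|Y|$ on the disc $|z|\le R$ is at most $(1+\sqrt2)^d$ times its maximum on $[-R,R]$ (see [3] for these inequalities). Hence $M(0,R)\le Cd$. •

**Theorem 2.9** *Let $p\ge2$ and $b>0$. There are $\varepsilon>0$ and absolutely continuous distributions $P\ne Q$, with $\int\exp(|x|^b)\,d(P+Q)<\infty$, such that*
$$D_V(\cdot,P)=D_V(\cdot,Q)$$
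*for every finite set $V$ which is $\varepsilon$-dense in $\mathbb S^{p-1}$. In particular, their random Tukey depths based on $k$ independent uniform directions coincide with probability tending to one as $k\to\infty$.*

PROOF.- As in [13], the two distributions will differ only on halfspaces which never attain the depth.

Let $a>0$ be small, and let $Z\subset\mathbb S^{p-1}$ be a maximal set of points at mutual distances at least $a/100$. A greedy coloring splits $Z$ into classes $Z_0,\dots,Z_{L-1}$ such that points in the same class are at distance at least $5a$. The number $L$ depends only on $p$. For $i\ge0$ put $Z_i:=Z_{i\bmod L}$ and $\rho_i:=a^2(1+2a^2)^i$, and define
$$U_i:=\{(v,t)\in\mathbb S^{p-1}\times\mathbb R:\ \operatorname{dist}(v,Z_i)\le a/50,\ \ 1-1.1a^2\le t/\rho_i\le1-0.9a^2\}.$$
Let $U:=\bigcup_i(U_i\cup(-U_i))$. The next lemma supplies the difference between the two distributions; its proof is given afterwards.

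**Lemma 2.10** *If $a$ is small enough, there is a nonzero absolutely continuous signed measure $\mu$ with $\mu(\mathbb R^p)=0$ such that, for some constant $C$,*
$$|\mu|\{|x|\ge t\}\le C\exp(-t^{b+2})\ \text{ for }t\ge0,\qquad \mu_v[t,\infty)=0\ \text{ for }(v,t)\notin U .$$

For each $z\in Z$ choose a unit vector $z^\perp$ orthogonal to $z$, and put $y_z^\pm:=z\cos a\pm z^\perp\sin a$. The *balls of level $i$* are those with centers $\rho_iy_z^\pm$, $z\in Z_i$, and radius $\rho_ia^2/100$. Let the measure $M$ spread the mass
$$\lambda_i:=(8\,\#Z+1)^{-i}\exp(-\rho_i^{b+1})$$
uniformly on each ball of level $i$, and the mass $2$ uniformly on the central ball $\{|x|\le\rho_0/2\}$.

The balls of levels greater than $i$ have total mass at most $\lambda_i/4$. Multiplying $\mu$ by a small constant, we may also assume that $|\mu|\{|x|\ge\rho_i/2\}\le\lambda_i/4$ for all $i$. Let $P$ and $Q$ be $M+\mu^+$ and $M+\mu^-$, divided by their common total mass. They are distinct, absolutely continuous, and have the required integrability.

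Take $\varepsilon=a^2/100$, and let $V$ be finite and $\varepsilon$-dense. Suppose that $(v,t)\in U_i$ and $\langle x,v\rangle=t$. We claim the following.

**A** Both closed halfspaces bounded by $H_{x,v}$ have $M$-mass at least $2\lambda_i$.

**B** For some $w\in V$, the halfspace $\{y:\langle y-x,w\rangle\ge0\}$ has $(M+|\mu|)$-mass at most $3\lambda_i/2$.

Rescale so that $\rho_i=1$, and take $z\in Z_i$ with $|v-z|\le a/50$. One side of $H_{x,v}$ contains the central ball. Since $|y_z^\pm-v|\le1.02a$, we have $\langle y_z^\pm,v\rangle\ge1-0.53a^2$. So the other side contains the two balls centered at $y_z^\pm$. This proves (**A**).

For (**B**), assume first that $|x|>1+a^2$, and take $w\in V$ within $\varepsilon$ of $x/|x|$. Then $\langle x,w\rangle>1+a^2/100$, so the halfspace misses all the balls of levels at most $i$.

Assume now that $|x|\le1+a^2$. Then $|x-v|^2=|x|^2+1-2t\le9a^2$, and
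$$\langle x,z\rangle=t+\langle x-v,z-v\rangle-\tfrac12|z-v|^2\ge1-1.2a^2 .$$
Hence one of the points $y_z^\pm$, call it $y^*$, satisfies $\langle x,y^*\rangle\ge\langle x,z\rangle\cos a\ge1-1.7a^2$. Every other center $y'$ of level at most $i$ satisfies $\langle y',y^*\rangle\le1-1.9a^2$.

Take $w\in V$ within $\varepsilon$ of $y^*$. Then $\langle x,w\rangle\ge1-1.72a^2$, whereas $\langle\cdot,w\rangle\le1-1.88a^2$ on the balls centered at the points $y'$. So, among the balls of levels at most $i$, the halfspace can meet only the one centered at $y^*$.

In both cases the halfspace lies in $\{|y|>1/2\}$, and (**B**) follows.

Now fix any $x$, and let $v\in W$ attain $D_V(x,P)$. By (**A**) and (**B**), $(v,\langle x,v\rangle)\notin U$. Therefore
$$D_V(x,Q)\le Q_v[\langle x,v\rangle,\infty)=P_v[\langle x,v\rangle,\infty)=D_V(x,P).$$
Exchanging $P$ and $Q$ gives equality. •

PROOF OF LEMMA 2.10. Choose $\kappa\in(0,1/2)$ so small that $\gamma:=4\kappa/3$ satisfies $(1-\kappa)/\gamma>b+2$. We will build a Radon transform supported in $U$ by successive corrections. Each correction gains an exponent of order $a$, the angular width of the sets $U_i$, and loses one of order $a^{3/2}$ through Lemma 2.8.

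*Step 1: the supporting sets.* Tile $\mathbb R^p$ by cubes of side $s:=1/\lceil200\sqrt p/a\rceil$. Let $G_1,\dots,G_J$ be those closed $s/2$-neighborhoods of the cubes which meet the sphere. Their diameters are at most $a/100$. So $G_j\cap\mathbb S^{p-1}$ lies within $a/50$ of a point of some class $Z_{l(j)}$, and its opposite lies within $a/50$ of a point of some class $Z_{l'(j)}$. With congruences modulo $L$, put
$$I_i:=\rho_i\,[1-1.05a^2,\,1-0.95a^2],\qquad E_j:=\bigcup_{i\equiv l(j)}I_i\ \cup\bigcup_{i\equiv l'(j)}(-I_i).$$
Then
$$(v,t)\in U\quad\text{whenever }v\in G_j\cap\mathbb S^{p-1}\text{ and }\operatorname{dist}(t,E_j)\le a^4/20.\tag{9}$$

The points $\rho_i$, $i\equiv l(j)$, and $-\rho_i$, $i\equiv l'(j)$, cut the line into intervals. The central one has length $O(a^2)$. Each of the others has length $O(a^2)$ times its distance to the origin, and $E_j$ fills a fraction at least $1/(20L)$ of it. Hence every $E_j$ satisfies (6) with $\delta=C_1a^2$, where $c_0$ and $C_1$ depend only on $p$. Let $C_0$ and $\delta_0$ be given by Lemma 2.8 with $\theta=4^{-\gamma}$.

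*Step 2: partitions of unity.* We use cutoffs of Ehrenpreis type. Let $\tau$ be a probability density supported in $\{|x|\le1/2\}$ such that
$$|\hat\tau(\omega)|\le\exp(-c|\omega|^{1-\kappa})\quad\text{for }|\omega|\ge1/10 .$$
A bump function of Gevrey class $1/(1-\kappa)$ has this property for some $c>0$, since $|\hat\tau|<1$ off the origin.

For $m$ a multiple of $1/s$, let $\tau_m$ be the density of $(X_1+\dots+X_{sm})/m$, where the $X_i$ are independent with density $\tau$. Let $\psi_{j,m}$ be the convolution of $\tau_m$ with the indicator of the $j$-th cube. These functions are nonnegative, $\psi_{j,m}$ is supported in $G_j$, and $\sum_j\psi_{j,m}=1$ on the sphere. Moreover, $|\hat\psi_{j,m}|\le1$ and
$$|\hat\psi_{j,m}(\omega)|\le|\hat\tau(\omega/m)|^{sm}\le\exp(-cs\,m^\kappa|\omega|^{1-\kappa})\quad\text{for }|\omega|\ge m/10 .$$

Let $d\ge m$. In the Fourier inversion formula for $\psi_{j,m}(v)$, discard the frequencies $|\omega|>d/10$. For the remaining ones, replace $e^{i\langle\omega,v\rangle}$ by its Taylor polynomial of degree $d$. On the sphere, the total error is at most
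$$\int_{|\omega|>d/10}\exp(-cs\,m^\kappa|\omega|^{1-\kappa})\,d\omega+d^{\,p}\,\frac{(d/10)^{d+1}}{(d+1)!}.$$
Taking real parts, we obtain real polynomials $\pi_{j,m,d}$ of degree at most $d$ such that
$$\max_{\mathbb S^{p-1}}|\psi_{j,m}-\pi_{j,m,d}|\le\exp(-c_1a\,m^\kappa d^{1-\kappa}),\qquad d\ge m\ge m_0.\tag{10}$$
Here $c_1>0$ depends only on $p$ and $\kappa$, while $m_0$ may depend on $a$.

Since $\delta^{3/4}=O(a^{3/2})$, for every small enough $a$ we have
$$\delta\le\delta_0,\qquad 2C_0\delta^{3/4}\le c_1a/8.\tag{11}$$
Fix such an $a$. From now on $m_0$ is a large multiple of $1/s$, and $m\in\{m_0,2m_0,4m_0,\dots\}$.

*Step 3: one correction.* We consider functions $g$ from the sphere to the finite signed measures on $\mathbb R$, with $\|g\|:=\sup_v\|g(v)\|$. Call $g$ *admissible* if each $g(v)$ is carried by $\bigcup\{E_j:v\in G_j\}$. Linear combinations and norm limits of admissible functions are admissible.

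A *block of order $m$* is an expression
$$B(v)=Y(v)\sum_j\psi_{j,m}(v)\,\nu_j,$$
where $Y$ is a real polynomial of degree at most $m$, and the $\nu_j$ are finite signed measures on $[-m^\gamma,m^\gamma]$ whose moments of orders $0,\dots,2m$ vanish. Its *size* is
$$[B]:=\max_{\mathbb S^{p-1}}|Y|\,\sum_j\|\nu_j\|\ \ge\ \|B\|.$$

Let $n$ range over $4m,8m,16m,\dots$ By (10),
$$B=B^0+\sum_{j,n}Y_{j,n}\,\nu_j,\qquad B^0:=Y\sum_j\pi_{j,m,m}\,\nu_j,\qquad Y_{j,n}:=Y\,(\pi_{j,m,n/2}-\pi_{j,m,n/4}).$$
Here $\|B^0\|\le2[B]$, the degree of $Y_{j,n}$ is at most $n$, and, on the sphere,
$$\max|Y_{j,n}|\le2\exp(-\tfrac14c_1a\,m^\kappa n^{1-\kappa})\max|Y|.$$

Apply Lemma 2.8 with $r=m^\gamma$, $R=n^\gamma$ and $d=2n$. For each $l\le J$ it gives a measure $\nu_{j,n,l}$ on $E_l\cap[-n^\gamma,n^\gamma]$ with the same moments as $\nu_j$ up to order $2n$. By (11),
$$\|\nu_{j,n,l}\|\le\exp(\tfrac18c_1a\,m^\kappa n^{1-\kappa})\,\|\nu_j\|.$$
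Write $Y_{j,n}\nu_j=A_{j,n}+B_{j,n}$, where
$$A_{j,n}:=Y_{j,n}\sum_l\psi_{l,n}\,\nu_{j,n,l},\qquad B_{j,n}:=Y_{j,n}\sum_l\psi_{l,n}\,(\nu_j-\nu_{j,n,l}).$$
The function $A_{j,n}$ is admissible, and $B_{j,n}$ is a block of order $n$. Both $\|A_{j,n}\|$ and $[B_{j,n}]$ are at most $4J\exp(-\tfrac18c_1a\,m^\kappa n^{1-\kappa})[B]$. Therefore, if $m_0$ is large enough, every block has a decomposition
$$B=B^0+\sum_{j,n}(A_{j,n}+B_{j,n}),\qquad\sum_{j,n}e^{n^{1-\kappa}}\big(\|A_{j,n}\|+[B_{j,n}]\big)\le\frac{[B]}{4J}.\tag{12}$$

*Step 4: iteration.* Fix $v_*\in\mathbb S^{p-1}$ and an index $j$ with $\psi_{j,m_0}(v_*)\ge1/J$. Note that $\psi_{j,m_0}(-v_*)=0$. The set $E_j\cap[-1,1]$ is infinite, so it carries a signed measure $\nu$ of norm one whose moments up to order $2m_0$ vanish. Then $B_*:=\psi_{j,m_0}\nu$ is an admissible block of size one.

Apply (12) to $B_*$, then to each new block, and so on. The blocks of the $i$-th generation have total size at most $(4J)^{-i}$. Summing over all the admissible terms $A$ produced in this way, and over all the blocks $B$ including $B_*$, we get
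$$g:=B_*-\sum_AA=\sum_BB^0,\qquad\sum_A\|A\|\le\frac1{3J},\qquad\sum_Be^{m(B)^{1-\kappa}}[B]<\infty,\tag{13}$$
where $m(B)$ is the order of $B$. The function $g$ is admissible.

Let $\tilde g(v)$ be the sum of $g(v)$ and the image of $g(-v)$ under $t\mapsto-t$. Then $\|\tilde g(v_*)\|\ge1/J-2/(3J)>0$. Choose a real even function $\chi\in C_c^\infty(-a^4/20,a^4/20)$ with $\tilde g(v_*)*\chi\ne0$, and put
$$\Phi(v,t):=(\tilde g(v)*\chi)(t).$$
This function is not identically zero. By (9) and the symmetry of $U$, it vanishes off $U$.

*Step 5: the measure $\mu$.* We use Helgason's range and support theorems [9, Chapter I, Theorems 2.6 and 2.10]. Let $\Psi$ be a smooth function on $\mathbb S^{p-1}\times\mathbb R$ such that $\Psi(-v,-t)=\Psi(v,t)$ and $\Psi(v,t)=0$ for $|t|>R$. Assume that, for each $i\ge0$, the moment $\int t^i\Psi(v,t)\,dt$ is the restriction to the sphere of a homogeneous polynomial of degree $i$. Then there is a smooth function, supported in $\{|x|\le R\}$, whose integral over each hyperplane $\{\langle x,v\rangle=t\}$ is $\Psi(v,t)$.

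For a block $B$ of order $m$, define $\Phi_B$ from $B^0$ as $\Phi$ was defined from $g$. It is smooth and even, and it vanishes for $|t|>m^\gamma+1$. Its moment of order $i$ is zero if $i\le2m$. If $i>2m$, this moment is a polynomial in $v$ of degree at most $2m$ with the parity of $i$. Multiplying its monomials by powers of $|v|^2$ makes it homogeneous of degree $i$.

So $\Phi_B$ is the Radon transform of a real smooth function $f_B$ supported in $\{|x|\le m^\gamma+1\}$. The Fourier slice formula gives $|\hat f_B(\omega)|\le4[B]\,|\hat\chi(|\omega|)|$. Hence $|f_B|+|\nabla f_B|\le C[B]$, with $C$ independent of $B$.

By (13), the function $f:=\sum_Bf_B$ is of class $C^1$ and has Radon transform $\Phi$. Only the blocks with $m^\gamma\ge|x|-1$ contribute at $x$, so
$$|f(x)|+|\nabla f(x)|\le C\exp\{-(|x|-1)^{(1-\kappa)/\gamma}\},\qquad|x|\ge1 .$$

Let $\mu$ have density $\partial f/\partial x_1$. It has total mass zero and the required decay. It is nonzero because $f$ is nonzero and tends to zero at infinity. Finally, the divergence theorem gives
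$$\mu_v[t,\infty)=-\langle v,e_1\rangle\,\Phi(v,t),$$
where $e_1$ is the first coordinate vector, and this vanishes for $(v,t)\notin U$. •
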